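\documentclass[12pt,twoside]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\vskip 1ex}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Env}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\co}{\overline{\mathrm{co}}}
\newcommand{\Dabs}{D_{\mathrm{abs}}}
\newcommand{\DKL}{D_{\mathrm{KL}}}

\begin{document}

\title{
\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Weak Merging Needs Finitely Additive Priors
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that some predictor's next-symbol probabilities converge
almost surely to the true ones in every environment of a given class.
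We prove that a Bayesian with a suitable finitely additive prior on
the class achieves this too. No assumption on the class is needed.
The prior can be taken countably additive if the class is $F_\sigma$,
but we construct a $G_\delta$ class on which every countably additive
prior fails. Ryabko showed that discrete priors are sufficient for
expected time-averaged Kullback-Leibler divergence, and asked what
happens without the average or without the expectation. We answer
both questions, the first for every $f$-divergence that separates
distributions. Following Sunehag and Hutter, we treat a prior as a
positive linear functional on contracts, and obtain its additivity
from the geometry of the problem.
\def\contentsname{\centering\normalsize Contents}\setcounter{tocdepth}{1}
{\parskip=-2.7ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}

We ask whether an agent loses any ability to learn by being Bayesian.
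The agent observes symbols from a finite alphabet. It knows that they
are generated by some member of a class $\M$ of stochastic
environments, and it wants its probabilities for the next symbol to
approach the true ones. If some method achieves this in every member
of $\M$, is there a prior on $\M$ that does?

For a countable class any prior with positive weights will do
\cite{BD62}. For arbitrary classes, Ryabko \cite{Rya09,Rya10} proved
that the answer is yes, with a discrete prior, for two criteria. One
is total variation over the entire future, which is too strong to be
attainable even for the Bernoulli processes. The other is expected
Kullback-Leibler (KL) divergence averaged over time, which permits
infinitely many gross errors. The second result was later extended to
finite-time bounds \cite{Rya19}. In \cite[Sec.~4]{Rya09} he asks
whether the same holds without time averaging, or with probability
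one instead of in expectation, and suggests that it may hold for
general $f$-divergences. The extension to other losses is still left
open in the monograph \cite[Sec.~1.3]{Rya20}.

The main criterion between the two extremes is almost sure
convergence of the next-symbol probabilities, known as weak merging
\cite{KL94}. Noguchi \cite{Nog15} characterized the classes for which
it is attainable, but his predictor need not be a mixture over the
class. The results of \cite{JKS99} concern mixtures, but only almost
every environment under the prior. The usual way of building a good
mixture, which is to add up mixtures that each do part of the job, is
not available here. Adding another measure to a predictor can destroy
weak merging, and dominance with coefficients that tend to zero does
not imply it \cite{RH07}.

Our approach comes from Sunehag and Hutter \cite{SH11}. They use the
Hahn-Banach Theorem to identify a complete rational decision maker
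with a positive linear functional on a space of contracts. Countable
additivity is not among their axioms. It holds or fails according to
the geometry of the space. Applied to contracts on $\M$, this suggests
looking for a good prior among all the positive functionals, which
form a compact convex set once normalized, and examining additivity
afterwards. Our main results for weak merging are as follows.
\begin{enumerate}
\item If some predictor works on $\M$, then some finitely additive
prior works (Theorem \ref{thm:merge}).
\item If $\M$ is moreover a countable union of closed sets
($F_\sigma$), then some countably additive prior works (Theorem
\ref{thm:merge}).
\item There is a countable intersection of open sets ($G_\delta$) on
which some predictor works and no countably additive prior does
(Theorem \ref{thm:ca}).
\end{enumerate}
Thus the boundary in the Borel hierarchy is located exactly. The
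following table shows which priors are sufficient on all classes, for
each criterion that we treat. ``None'' means that even finitely
additive priors can fail, on a compact class. The entry for KL
divergence on average and in mean is Ryabko's theorem.

\begin{center}\small
\begin{tabular}{|l|c|c|c|c|}\hline
 & \multicolumn{2}{c|}{at every step} & \multicolumn{2}{c|}{on average}\\
divergence & almost surely & in mean & almost surely & in mean\\\hline
bounded & finitely additive only & none & discrete & discrete\\
KL & none & none & discrete & discrete\\\hline
other unbounded & none & none & \multicolumn{2}{c|}{not treated}\\\hline
\end{tabular}
\end{center}

Several of our tools have a history. Choosing beliefs as a fixed
point, so that no bookmaker can profit from them, is the idea behind
Levin's neutral measure \cite{Lev76}, defensive forecasting
\cite{VTS05} and logical induction \cite{Gar16}. Kosoy \cite{Kos17}
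combined it with bets along separating hyperplanes to make forecasts
approach convex constraints, and Kusum \cite{Kus26} obtained
square-summable errors for interval constraints with the reflective
Solomonoff predictor. In those works the forecasts are not required to
come from a prior on a prescribed class. That requirement ties all
time steps together, and we meet it with one fixed point for the whole
future.

Earlier negative results have a different form from ours. Freedman
\cite{Fre65} used Baire category to show that most priors can be
inconsistent, in a model where some are consistent. Ryabko
\cite{Rya19} showed that all countably additive priors can have
unbounded worst-case regret, and that they can all fail when the truth
is outside the class. In our examples the truth is in the class and
convergence itself fails. Finitely additive priors are classical in
decision theory \cite{HS78}, and merging has been studied for finitely
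additive opinions on the space of sequences \cite{PAS14}. Here only
the prior on $\M$ is finitely additive. The beliefs that it induces
about the sequence form an ordinary probability measure.

Section \ref{two} introduces contracts and priors for arbitrary
classes and proves the fixed point theorem behind all our positive
results. Section \ref{three} is about weak merging. In Section
\ref{four} we fill in the rest of the table.

\section{Rational Beliefs for Arbitrary Classes of Environments}\label{two}

Let $\X$ be an alphabet with $m<\infty$ symbols, let $\X^*$ be the set
of finite strings (histories), and let $\Delta\subset\mathbb{R}^m$ be
the set of probability distributions on $\X$. We write
$x_{1:t}=x_1\dots x_t$ and $x_{<t}=x_{1:t-1}$. Logarithms are natural
unless a base is shown.

\subsection{Environments and Predictors}

\begin{definition}[Environment, Predictor]
An environment is a probability measure $\mu$ on $\X^\infty$. We write
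$\mu(h)$ for the probability that the sequence starts with $h$, and
$\mu_t=\mu(\cdot|x_{<t})\in\Delta$. A predictor is a function
$\rho:\X^*\to\Delta$, and $\rho_t=\rho(x_{<t})$.
\end{definition}

The numbers $\mu(h)$ identify the set $\Env$ of all environments with
a compact convex subset of $\mathbb{R}^{\X^*}$ in the product
topology. A class is any nonempty $\M\subseteq\Env$, and $\co(\M)$ is
its closed convex hull.

\begin{definition}[Divergence]\label{def:div}
Let $f:(0,\infty)\to[0,\infty)$ be convex and vanish exactly at $1$,
and let $g(u)=uf(1/u)$. The associated divergence is
$$
  D(p\|q)=\sum_{a\in\X}q(a)f\big(p(a)/q(a)\big).
$$
A term is read as $q(a)f(0+)$ if $p(a)=0<q(a)$, as $p(a)g(0+)$ if
$q(a)=0<p(a)$, and as $0$ if both vanish. We call $D$ bounded if
$f(0+)$ and $g(0+)$ are finite.
\end{definition}

The absolute distance $\Dabs(p\|q)=\sum_a|p(a)-q(a)|$ and the squared
Hellinger distance are bounded. The KL divergence $\DKL$, given by
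$f(u)=u\log u-u+1$, is unbounded. Pinsker's inequality says that
$\Dabs^2\leq2\DKL$.

\begin{definition}[Prediction criteria]\label{def:crit}
Let $D_t=D(\mu_t\|\rho_t)$. We say that $\rho$ predicts $\mu$ in $D$
\begin{enumerate}
\item almost surely, if $D_t\to0$ with $\mu$-probability one;
\item in mean, if $\E_\mu D_t\to0$;
\item on average almost surely, if $\frac1n\sum_{t\leq n}D_t\to0$ with
$\mu$-probability one;
\item on average in mean, if $\frac1n\sum_{t\leq n}\E_\mu D_t\to0$.
\end{enumerate}
When the first holds for $\Dabs$ we say that $\rho$ weakly merges with
$\mu$.
\end{definition}

A measure $\xi\in\Env$ is used as a predictor by conditioning. If
$\xi(x_{<t})=0$ it makes no forecast, and we set $D_t=\infty$.
Conversely, a predictor with strictly positive values defines a
measure by the chain rule. The successful predictors in our
counterexamples are all of this kind.

\begin{remark}\label{rem:bounded}
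A bounded divergence $D$ is continuous on the compact set
$\Delta\times\Delta$ and vanishes exactly on the diagonal. Hence for
each $\varepsilon>0$ there is $C$ with $D\leq\varepsilon+C\Dabs$ and
$\Dabs\leq\varepsilon+CD$. Each of the four criteria is therefore the
same for all bounded divergences.
\end{remark}

\subsection{Contracts and Priors}

A contract on $\M$ pays an amount that depends on which environment is
the true one. As in \cite{SH11}, we describe a rational decision maker
by a linear valuation of contracts. It accepts those of positive value
and rejects those of negative value.

\begin{definition}[Contract, Prior, Mixture]
A contract is an element of the space $\ell^\infty(\M)$ of bounded
real functions on $\M$. A prior is a positive linear functional $\pi$
on $\ell^\infty(\M)$ with $\pi(1)=1$, that is, a finitely additive
probability on $\M$. Its mixture $\xi_\pi$ assigns to $h\in\X^*$ the
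value of the contract $\mu\mapsto\mu(h)$.
\end{definition}

Since $\X$ is finite, $\xi_\pi(h)=\sum_a\xi_\pi(ha)$, and so
$\xi_\pi\in\Env$ by Kolmogorov's extension theorem. If $\xi_\pi(h)>0$,
Bayes' rule gives the posterior
$c\mapsto\pi(\mu\mapsto\mu(h)c(\mu))/\xi_\pi(h)$, and $\xi_\pi(a|h)$
is the posterior mean of $\mu(a|h)$.

By a \emph{countably additive prior} we mean a Borel probability
measure $W$ on $\M$, with mixture $\int\mu\,dW(\mu)$. The Hahn-Banach
Theorem extends integration against $W$ to a prior with the same
mixture. We call $W$ \emph{discrete} if it is concentrated on a
countable set.

\begin{proposition}[Geometry of mixtures]\label{prop:mix}
The set of mixtures of priors on $\M$ is $\co(\M)$. If $\M$ is
compact, each of them is the mixture of a countably additive prior.
\end{proposition}

\begin{proof}
The priors form a convex set that contains the point evaluations and
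is weak$^*$ compact by the Banach-Alaoglu Theorem. The map
$\pi\mapsto\xi_\pi$ is affine and continuous, so its image contains
$\co(\M)$. Suppose that $\xi_\pi\notin\co(\M)$. Hahn-Banach separation
gives a finite linear combination $c$ of coordinates with
$c(\xi_\pi)>\sup_{\mu\in\M}c(\mu)$. But $c(\xi_\pi)=\pi(c|_\M)$, which
contradicts positivity. If $\M$ is compact, the Borel probability
measures on $\M$ form a compact convex set under weak convergence, and
the first argument applies to them.
\end{proof}

\subsection{Priors that Pass a Test}

Let $H$ be the set of histories that have positive probability in some
member of $\M$. Let $\Env_H$ consist of the measures that are positive
on exactly these histories. Since $H$ is countable, we can fix a
discrete prior on $\M$ whose mixture $\nu_0$ lies in $\Env_H$. For
$h\in H$ the forecast $\xi(\cdot|h)$ is a continuous function of
$\xi\in\Env_H$.

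A test looks at the agent's beliefs and collects evidence against
them. If the beliefs are correct, the expected amount of evidence must
be at most one.

\begin{definition}[Test]\label{def:test}
A test is a sequence of numbers $T_n(\xi,h)\in[0,\infty)$, given for
$n\geq1$, $\xi\in\Env_H$ and $h\in H\cap\X^n$, such that
\begin{enumerate}
\item $T_n(\xi,h)$ is continuous in $\xi$;
\item $T_{n+1}(\xi,ha)\geq T_n(\xi,h)$ whenever $ha\in H$;
\item $c_n^\xi(\xi)\leq1$, where
$c_n^\xi(\sigma)=\sum_{h\in H\cap\X^n}\sigma(h)T_n(\xi,h)$.
\end{enumerate}
\end{definition}

The restriction of $c_n^\xi$ to $\M$ is a contract, and a prior with
mixture $\xi$ values it at no more than one. This alone does not bound
its payoff in any particular environment. The next theorem finds a
prior for which the payoff is bounded in every environment. In
\cite{SH11} countable additivity is recovered at the price of a
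restriction on the tail of the probabilities. In the same spirit, we
fix in advance how much mass goes to each of a sequence of subclasses.
Let
$$
  w_j=\frac1{2j(j+1)},\qquad\text{so that}\quad\sum_{j\geq1}w_j=\frac12 .
$$

\begin{theorem}[Passing in every environment]\label{thm:fix}
Let $\M_1,\M_2,\dots$ be nonempty subsets of $\M$. For every test
there are $\xi^{(j)}\in\co(\M_j)$ such that
\begin{equation}\label{eq:form}
  \xi=\tfrac12\nu_0+\sum_{j\geq1}w_j\xi^{(j)}
\end{equation}
satisfies $c_n^\xi(\mu)\leq1/w_j$ for all $n$, all $j$ and all
$\mu\in\M_j$. The measure $\xi$ lies in $\Env_H$ and is the mixture of
a prior on $\M$. This prior can be taken countably additive if every
$\M_j$ is compact, and discrete if every $\M_j$ is finite.
\end{theorem}

The argument is that of Fan's inequality \cite{Fan72}, which we give
using Nash's map \cite{Nas51}.

\begin{proof}
Let $K$ be the set of all measures of the form \eqref{eq:form}. It is
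a continuous affine image of $\prod_j\co(\M_j)$, so it is compact and
convex. Also $K\subseteq\Env_H\cap\co(\M)$. We claim that the closed
sets
$$
  K(\sigma,n)=\{\xi\in K\ |\ c_n^\xi(\sigma)\leq1\},
  \qquad\sigma\in K,\ n\geq1,
$$
have a common point. They decrease with $n$ by the second property of
a test. By compactness it is therefore enough to find a point in
$K(\sigma_1,n)\cap\dots\cap K(\sigma_r,n)$ for given
$\sigma_1,\dots,\sigma_r\in K$ and $n$.

For a probability vector $\lambda\in\mathbb{R}^r$ let
$$
  \xi^\lambda=\sum_i\lambda_i\sigma_i,\qquad
  y_i(\lambda)=\max\{0,\,c_n^{\xi^\lambda}(\sigma_i)-1\},\qquad
  Y(\lambda)=\sum_iy_i(\lambda).
$$
The map $\lambda\mapsto(\lambda+y(\lambda))/(1+Y(\lambda))$ is
continuous from the simplex to itself. By Brouwer's theorem it has a
fixed point, where $\lambda_iY=y_i$ for all $i$. If $Y>0$, then
$c_n^{\xi^\lambda}(\sigma_i)>1$ whenever $\lambda_i>0$. Averaging
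gives $c_n^{\xi^\lambda}(\xi^\lambda)>1$, which violates the third
property. So $Y=0$, and the claim follows.

Let $\xi$ be a common point and let $\mu\in\M_j$. There is
$\sigma\in K$ whose $j$-th component is $\mu$. Then
$\sigma\geq w_j\mu$, and as $T_n\geq0$ we get
$w_jc_n^\xi(\mu)\leq c_n^\xi(\sigma)\leq1$. The statements about the
prior follow by applying Proposition \ref{prop:mix} to $\M$ and to
each $\M_j$.
\end{proof}

\section{Weak Merging}\label{three}

\subsection{Finite Additivity is Sufficient}

Suppose that the true next-symbol distribution lies in a known convex
set and that the agent's forecast lies outside it. A separating
hyperplane is then a bet that the agent regards as fair and that in
truth favors its opponent. We turn these bets into a test. Below,
$\|\cdot\|$ and $\mathrm{dist}$ are Euclidean.

\begin{theorem}[Learning convex constraints]\label{thm:convex}
Let $\M$ be any class. Let $A^1,A^2,\dots$ be functions from histories
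to nonempty closed convex subsets of $\Delta$, and write
$A^i_t=A^i(x_{<t})$. There is a prior on $\M$ whose mixture
$\xi\in\Env_H$ has the following property. For every $\mu\in\M$ and
every $i$, with $\mu$-probability one,
$$
  \mu_t\in A^i_t\text{ for all but finitely many }t
  \quad\Longrightarrow\quad
  \sum_t\mathrm{dist}(\xi_t,A^i_t)^2<\infty .
$$
If $\M$ is $F_\sigma$, the prior can be taken countably additive.
\end{theorem}

\begin{proof}
For $\xi\in\Env_H$ and histories in $H$, let $\xi_t+v^i_t$ be the
point of $A^i_t$ nearest to $\xi_t$. Then $v^i_t$ is continuous in
$\xi$, its norm is $\mathrm{dist}(\xi_t,A^i_t)$, and
\begin{equation}\label{eq:sep}
  \langle v^i_t,\,p-\xi_t\rangle\geq\|v^i_t\|^2
  \qquad\text{for all }p\in A^i_t .
\end{equation}
Let $\delta_a\in\Delta$ be the point mass at $a$, and define
$$
  u^i_t=\tfrac18\langle v^i_t,\,\delta_{x_t}-\xi_t\rangle,\qquad
  S^i_n=\prod_{t\leq n}(1+u^i_t),\qquad
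  S_n=\sum_{i\geq1}2^{-i}S^i_n .
$$
The diameter of $\Delta$ is $\sqrt2$, so
$(u^i_t)^2\leq\|v^i_t\|^2/32\leq1/16$. Hence $0<S^i_n\leq(5/4)^n$, and
$S_n$ is continuous in $\xi$. Under $\xi$ each $u^i_t$ has conditional
mean zero, so $S_n$ is a positive martingale with $S_0=1$. Put
$$
  T_n=\log\max_{0\leq t\leq n}S_t\geq0 .
$$
Ville's maximal inequality gives $\xi(T_n>z)\leq e^{-z}$ for $z\geq0$,
so $\E_\xi T_n\leq1$ and $(T_n)$ is a test.

Apply Theorem \ref{thm:fix}. If $\M$ is $F_\sigma$ we take compact
sets $\M_j$ with union $\M$, and otherwise we take $\M_j=\M$ for all
$j$. Fix the resulting $\xi$, an environment $\mu\in\M$ and an index
$i$. By monotone convergence $\E_\mu\log\sup_nS_n<\infty$. In
particular $\sup_nS^i_n<\infty$ with $\mu$-probability one.

Call $t$ good if $\mu_t\in A^i_t$. This depends only on $x_{<t}$. We
have $1/(1+u)\leq1-u+2u^2$ for $|u|\leq1/4$. At a good time,
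\eqref{eq:sep} therefore gives
$$
  \E_\mu\Big[\frac1{1+u^i_t}\ \Big|\ x_{<t}\Big]
  \leq1-\frac{\|v^i_t\|^2}8+\frac{\|v^i_t\|^2}{16}
  \leq\exp\Big(-\frac{\|v^i_t\|^2}{16}\Big).
$$
It follows that
$$
  L_n=\prod_{t\leq n,\ t\text{ good}}\frac{\exp(\|v^i_t\|^2/16)}{1+u^i_t}
$$
is a nonnegative supermartingale under $\mu$, and so it is almost
surely bounded. On a sequence where only $N<\infty$ times are not
good,
$$
  L_nS^i_n\geq(3/4)^N
  \exp\Big(\frac1{16}\sum_{t\leq n,\ t\text{ good}}\|v^i_t\|^2\Big).
$$
The left side is almost surely bounded in $n$, which proves the
theorem.
\end{proof}

\begin{theorem}[Bayesian weak merging]\label{thm:merge}
For every class $\M$ and predictor $\rho$ there is a prior on $\M$
whose mixture weakly merges with every $\mu\in\M$ with which $\rho$
weakly merges. If $\M$ is $F_\sigma$, the prior can be taken countably
additive.
\end{theorem}

\begin{proof}
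Use Theorem \ref{thm:convex} with
$A^i(h)=\{p\in\Delta\ |\ \|p-\rho(h)\|\leq1/i\}$. Suppose that $\rho$
weakly merges with $\mu$. Then almost surely, for every $i$, we have
$\mu_t\in A^i_t$ for all large $t$, and hence
$\limsup_t\|\xi_t-\rho_t\|\leq1/i$. So $\|\xi_t-\rho_t\|\to0$, and
therefore $\|\xi_t-\mu_t\|\to0$.
\end{proof}

\subsection{Countable Additivity is Too Restrictive}

In the next class a certain kind of event is sure to recur, but it can
be postponed for any length of time. A countably additive agent must
expect it with non-summable probabilities while waiting. Each such
probability can be inflated to one half by a run of misleading
evidence, whose chance is proportional to that probability.

\begin{theorem}[Failure of countable additivity]\label{thm:ca}
There is a $G_\delta$ class $\M$ of binary environments with the
following properties.
\begin{enumerate}
\item Some predictor predicts every $\mu\in\M$ almost surely in
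$\DKL$, and hence weakly merges with it.
\item For every countably additive prior on $\M$, with mixture $\xi$,
there is $\mu\in\M$ such that $\Dabs(\mu_t\|\xi_t)\geq1/2$ infinitely
often, with $\mu$-probability one.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\theta\in\{0,1\}^\infty$ let $j_k=1+\theta_1+\dots+\theta_{k-1}$.
The environment $\mu_\theta$ runs independent rounds $k=1,2,\dots$,
each in three parts.
\begin{enumerate}
\item[(a)] It emits one bit, which is $1$ with probability $2^{-j_k}$.
We call a $1$ an alarm.
\item[(b)] If there was an alarm it emits $k$ more bits. They are all
$1$ if $\theta_k=1$, and they are fair coin flips if $\theta_k=0$.
\item[(c)] It emits bits until a $1$ appears. The $l$-th of these is
$1$ with probability $1/(k+1)$ if $l\equiv\theta_k\pmod2$, and with
probability $0$ otherwise.
\end{enumerate}
Every round ends almost surely. The division of a history into rounds
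and parts does not depend on $\theta$, and the length of part (c)
reveals $\theta_k$. Thus $\theta\mapsto\mu_\theta$ is injective. It is
also continuous, and so it is a homeomorphism onto a compact subset of
$\Env$. Let $\Theta$ be the set of sequences with infinitely many ones
and let $\M=\{\mu_\theta\ |\ \theta\in\Theta\}$. This is a compact set
with countably many points removed, so it is $G_\delta$.

\emph{A predictor that works.} Let $\rho$ give the symbol $1$
probability $2^{-j_k}$ in part (a), with $j_k$ computed from the
revealed values. Let it give probability $1/2$ in part (b) and
$1/(k+1)$ in part (c). Its KL error is zero in part (a) and at most
$\log(1+1/k)$ in part (c). In part (b) it errs only in rounds that
have both $\theta_k=1$ and an alarm. The expected number of these
rounds is $\sum_{k:\theta_k=1}2^{-j_k}=\sum_{j\geq1}2^{-j}=1$, so
almost surely there are finitely many. This proves the first
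statement.

\emph{Every countably additive prior fails.} Regard the prior as a
Borel probability measure $W$ on $\{0,1\}^\infty$ with $W(\Theta)=1$.
Write $W(s)$ for the probability that $\theta$ starts with $s$.
Suppose first that $W(s)=0$ for some $s$, and let $\theta\in\Theta$
start with $s$. Under $\mu_\theta$ the history has $\xi$-probability
zero once $s$ has been revealed, and we are done. So assume that all
$W(s)$ are positive, and define
$$
  p_k=\frac{W(\theta_{<k}1)}{W(\theta_{<k})}\in(0,1),\qquad
  r_k=\lceil\log_2(1/p_k)\rceil .
$$
Then $p_k/2\leq2^{-r_k}\leq p_k$. Call round $k$ exposed if
$\theta_k=0$ and $p_k\geq2^{1-k}$, in which case $r_k\leq k-1$. For an
exposed round let $B_k$ be the event that there is an alarm and that
the first $r_k$ bits of part (b) are ones. For other rounds let $B_k$
be empty.

Consider a history of $k-1$ complete rounds produced by $\mu_\theta$.
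It has the same likelihood under all parameters that start with
$\theta_{<k}$, and likelihood zero under the others. The posterior
probability of $\theta_k=1$ is therefore $p_k$, and part (a) does not
change it. On $B_k$, after the $r_k$ ones, it has become
$$
  \frac{p_k}{p_k+(1-p_k)2^{-r_k}}\geq\frac12 .
$$
The next bit still belongs to part (b). The mixture gives the symbol
$1$ probability at least $3/4$, while its true probability is $1/2$.
So every occurrence of $B_k$ causes an error $\Dabs\geq1/2$.

Let $b_k(\theta)=\mu_\theta(B_k)$. This depends only on
$\theta_1,\dots,\theta_k$, and it is at least $2^{-j_k-1}p_k$ for an
exposed round. Consider a sequence $\theta=s000\dots$, which lies
outside $\Theta$. Countable additivity gives
\begin{equation}\label{eq:ca}
  W(s)\prod_{k>|s|}(1-p_k)=\lim_{n\to\infty}W(s0^n)=W(\{\theta\})=0 .
\end{equation}
Hence $\sum_kp_k=\infty$. The terms with $p_k<2^{1-k}$ have a finite
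sum, and $j_k$ is eventually constant. It follows that
$\sum_kb_k(\theta)=\infty$.

For every $N$, the open set $\{\theta\ |\ \sum_kb_k(\theta)>N\}$ thus
contains all eventually zero sequences, and so it is dense. The set
$\Theta$ is a dense $G_\delta$. By Baire's theorem there is
$\theta\in\Theta$ with $\sum_kb_k(\theta)=\infty$. The events $B_k$
are independent under $\mu_\theta$, so by the second Borel-Cantelli
lemma infinitely many of them occur almost surely.
\end{proof}

\begin{remark}
The errors affect decisions. Consider the bet that pays $1$ if the
next bit is $1$ and $-2$ otherwise. At each of the times found above
the agent values it at $1/4$ or more and accepts it, although its
expected reward is $-1/2$.
\end{remark}

\begin{example}
For this class a successful prior can be written down. Let $W'$ make
the $\theta_k$ independent with $W'(\theta_k=1)=4^{-k}$. During part
(b) the posterior odds of $\theta_k=1$ are at most
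$2^k4^{-k}/(1-4^{-k})$, which tends to $0$. The forecasts of the
mixture therefore approach those of $\rho$ in all three parts, and it
weakly merges with every member of $\M$. The measure $W'$ is
concentrated on the sequences $s000\dots$, none of which is in
$\Theta$. Replace the point mass at each of them by the functional that
sends a contract $c$ to a Banach limit of
$(c(\mu_{s0^n111\dots}))_{n\geq1}$. This gives a finitely additive
prior on $\M$ with the same mixture. It avoids the proof above at
\eqref{eq:ca}.
\end{example}

\section{Other Prediction Criteria}\label{four}

The two counterexamples in this section are compact classes. In each,
the parameter $\theta$ ranges over a product of finite sets and
$\theta\mapsto\mu_\theta$ is continuous and injective. By Proposition
\ref{prop:mix}, the mixture of any prior is then the mixture of a
Borel probability measure $W$ on the parameters.

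\subsection{Convergence in Mean}

For bounded divergences, convergence in mean is weaker than almost
sure convergence. More classes become predictable, and Bayesian agents
cannot predict all of them.

\begin{theorem}[Failure in mean]\label{thm:mean}
There is a compact class $\M$ of binary environments such that some
predictor predicts every $\mu\in\M$ in mean in $\Dabs$, while for
every $\xi\in\co(\M)$ there is $\mu\in\M$ with
$\limsup_t\E_\mu\Dabs(\mu_t\|\xi_t)\geq1/12$.
\end{theorem}

\begin{proof}
To \emph{send} a number $s\in\{1,\dots,q\}$ in round $k$ means to emit
$qk$ bits of which exactly one is $1$, at a position drawn uniformly
from $s,s+q,\dots,s+(k-1)q$. These bits determine $s$, and each of
them is $1$ with probability at most $1/k$.

Let $\theta_k\in\{1,\dots,k+1\}$. The rounds of $\mu_\theta$ are
independent, and round $k$ has three parts.
\begin{enumerate}
\item[(a)] The environment draws a decoy uniformly from the $k$ values
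other than $\theta_k$. It sends the unordered pair consisting of
$\theta_k$ and the decoy, using a fixed numbering of the $k(k+1)/2$
pairs.
\item[(b)] It emits $k+1$ independent bits. The $l$-th is $1$ with
probability $3/4$ if $l=\theta_k$, and $1/2$ otherwise.
\item[(c)] It sends $\theta_k$.
\end{enumerate}
All parts have deterministic lengths. Let $\M$ consist of all the
$\mu_\theta$.

Let $\rho$ give the symbol $1$ probability $1/(k+1)$ in parts (a) and
(c). In part (b) let it give $3/4$ at the two positions that were sent
and $1/2$ elsewhere. On impossible histories let it give $1/2$. Then
$\E_{\mu}|\rho_t(1)-\mu_t(1)|$ is at most $2/k$ in parts (a) and (c).
In part (b) it is at most $1/(4k)$, since a given position is the
decoy with probability at most $1/k$. So $\rho$ predicts every member
of $\M$ in mean.

Now let $\xi$ be the mixture of $W$. As in Theorem \ref{thm:ca}, we
may assume that every finite parameter prefix has positive
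$W$-probability. We choose $\theta$ one coordinate at a time. The
first $k-1$ rounds reveal $\theta_{<k}$, and their law depends on no
other coordinate. So the posterior probability of the value $i$ for
$\theta_k$ is the fixed number $q_i=W(\theta_{<k}i)/W(\theta_{<k})$.
After the pair $i<j$ has been sent, the posterior is concentrated on
$i$ and $j$, with odds $q_i:q_j$. We call one of the two the loser of
the pair.

If $q_i\leq q_j$, the loser is $i$. Just before position $i$ of part
(b), the value $i$ has posterior probability at most $1/2$, so
$\xi_t(1)\leq5/8$.

If $q_i>q_j$, the loser is $j$. Before position $j$, only the bit at
position $i$ changes the odds of $i$ against $j$, and it multiplies
them by $3/2$ or $1/2$. Just before position $j$, the value $j$
therefore has posterior probability less than $2/3$, so
$\xi_t(1)<2/3$.

In both cases, if the loser is the true value then
$\Dabs(\mu_t\|\xi_t)\geq2(3/4-2/3)=1/6$ at position $\theta_k$. There
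are $k(k+1)/2$ pairs and $k+1$ values, so some value loses at least
half of its $k$ pairs. We let $\theta_k$ be this value. At the
deterministic time of position $\theta_k$ in part (b) of round $k$,
the expected error is then at least $1/12$.
\end{proof}

\subsection{Unbounded Divergences}

By Remark \ref{rem:bounded}, Theorem \ref{thm:merge} holds for every
bounded divergence. We now show that it holds for no other. The case
$D=\DKL$ answers Ryabko's question about KL divergence without time
averaging, both almost surely and in mean.

\begin{theorem}[Failure for unbounded divergences]\label{thm:unb}
Let $D$ be unbounded. There is a compact class $\M$ of binary
environments with the following properties.
\begin{enumerate}
\item For some predictor, $D(\mu_t\|\rho_t)\to0$ uniformly over all
$\mu\in\M$ and all sequences.
\item For every $\xi\in\co(\M)$ there is $\mu\in\M$ such that
$D(\mu_t\|\xi_t)\geq1$ infinitely often with $\mu$-probability one,
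and $\limsup_t\E_\mu D(\mu_t\|\xi_t)\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We identify a binary distribution with its probability of $1$. We
first find $\alpha_k,\beta_k,\gamma_k\in(0,1)$ with
\begin{equation}\label{eq:triple}
  D(\alpha_k\|\gamma_k)\leq1/k,\qquad
  D(\beta_k\|\gamma_k)\leq1/k,\qquad
  D(\alpha_k\|\beta_k)\geq2 .
\end{equation}
The functions $f$ and $g$ of Definition \ref{def:div} are continuous
and nonincreasing on $(0,1]$, and they vanish at $1$. At least one of
them is unbounded there. For each $p\in(0,1)$ we can therefore choose
$u\in(0,1)$ with $\max\{f(u),g(u)\}=2/p$, and $u\to0$ as $p\to0$. Fix
$s=1/(4k)$. As $p\to0$ we eventually have $u<s$, and
\begin{align*}
  D(p\|sp)&=p\,g(s)+o(1)=o(1),\\
  D(up\|sp)&=sp\,f(u/s)+o(1)\leq sp\,f(u)+o(1)\leq2s+o(1).
\end{align*}
On the other hand $D(p\|up)\geq p\,g(u)$ and $D(up\|p)\geq p\,f(u)$,
and one of these lower bounds equals $2$. For small $p$ we obtain
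\eqref{eq:triple} with $\gamma_k=sp$, and with $\alpha_k,\beta_k$
equal to $p,up$ in the appropriate order.

Let $\kappa_k=\min\{\alpha_k,1-\alpha_k\}$. By continuity there is
$\eta_k\in(0,1)$ such that
$$
  D(\alpha_k\,\|\,z\alpha_k+(1-z)\beta_k)\geq1
  \qquad\text{for }0\leq z\leq\eta_k .
$$
Divide time into blocks, where block $k$ has length
$n_k\geq2^k/(\kappa_k\eta_k)$, and let $\theta_k\in\{1,\dots,n_k\}$.
Under $\mu_\theta$ all bits are independent. In block $k$, the bit at
position $\theta_k$ has distribution $\alpha_k$ and the others have
distribution $\beta_k$. Let $\M$ consist of all the $\mu_\theta$.
Predicting $\gamma_k$ throughout block $k$ proves the first statement.

Let $\xi$ be the mixture of $W$, and let $q_l(h)$ be the posterior
probability of $\theta_k=l$ given the history $h$ before block $k$.
Consider the likelihood of the first $l-1$ bits of the block, divided
by their likelihood as independent $\beta_k$ bits. This ratio is $1$
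if $\theta_k\geq l$ and at least $\kappa_k$ if $\theta_k<l$. Just
before position $l$, the posterior probability $z$ of $\theta_k=l$
therefore satisfies $z\leq q_l(h)/\kappa_k$. The forecast at that
position is $z\alpha_k+(1-z)\beta_k$.

Suppose that $\theta_{<k}$ has been chosen. This fixes the law of $h$.
Since $\sum_lq_l(h)=1$, we can choose $\theta_k=l$ with
$\E\,q_l(h)\leq1/n_k$. By Markov's inequality, $z>\eta_k$ has
probability at most $1/(n_k\kappa_k\eta_k)\leq2^{-k}$. The error at
position $\theta_k$ is thus at least $1$ with probability at least
$1-2^{-k}$. This gives the statement about the mean, and the
Borel-Cantelli lemma gives the almost sure statement.
\end{proof}

\subsection{Time Averages}

For averaged errors, a test can be allowed to grow polynomially with
time. This lets us use Theorem \ref{thm:fix} with finite subclasses,
which yields a discrete prior. The almost sure part of the next
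theorem answers Ryabko's question about probability one. The same
prior recovers his theorem for the mean \cite{Rya09}. Our passage from
log-likelihood ratios to divergences follows \cite{RH07}.

\begin{theorem}[Prediction on average]\label{thm:avg}
For every class $\M$ and predictor $\rho$ there is a discrete prior on
$\M$ whose mixture $\xi$ has the following property. If $\rho$
predicts $\mu\in\M$ in $\Dabs$ on average, almost surely or in mean,
then $\xi$ predicts $\mu$ in $\DKL$ on average in the same sense.
\end{theorem}

By Pinsker's inequality and Remark \ref{rem:bounded}, this gives all
four entries ``discrete'' in the table.

\begin{proof}
For $i\geq1$ let $\rho^i$ be the measure with conditional
probabilities $\rho^i_t(a)=(1-1/i)\rho_t(a)+1/(im)$, and let
$\sigma=\sum_i2^{-i}\rho^i$. Write $d_t=\Dabs(\mu_t\|\rho_t)\leq2$.
The inequality $\DKL(p\|q)\leq\sum_a(p(a)-q(a))^2/q(a)$ gives
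\begin{equation}\label{eq:smooth}
  \DKL(\mu_t\|\rho^i_t)\leq im\,(d_t+2/i)^2\leq4im\,d_t+8m/i .
\end{equation}

For each $n$ we need a finite $\M_n\subseteq\M$ such that every
$\mu\in\M$ satisfies $\mu\leq2\mu'$ on $\X^n$ for some $\mu'\in\M_n$.
Assign to $\mu$ the vector $(\lfloor-\log_2\mu(h)\rfloor)_{h\in\X^n}$,
whose entries lie in the well-ordered set $\{0,1,\dots,\infty\}$.
Dickson's lemma says that every subset of a finite product of
well-ordered sets has finitely many minimal elements in the
coordinatewise order, and that each of its elements lies above one of
them. We let $\M_n$ contain one environment for each minimal vector.

Now define
$$
  T_n(\xi,x_{1:n})=\sum_{t\leq n}w_t
  \Big(\frac{\sigma(x_{1:t})}{\xi(x_{1:t})}+\frac1{m\,\xi_t(x_t)}\Big).
$$
Each of the two fractions has $\xi$-expectation at most one, so this
is a test. Theorem \ref{thm:fix} provides a discrete prior whose
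mixture $\xi$ satisfies $c_n^\xi(\mu)\leq2/w_n$ for all $\mu\in\M$ and
all $n$. Keeping only the term $t=n$ and using $2/w_n^2\leq32n^4$, we
get
\begin{equation}\label{eq:poly}
  \E_\mu\frac{\sigma(x_{1:n})}{\xi(x_{1:n})}\leq32n^4,\qquad
  \E_\mu\frac1{\xi_n(x_n)}\leq32mn^4 .
\end{equation}
For every $i$ we also have
\begin{equation}\label{eq:chain}
  \log\frac{\mu(x_{1:n})}{\xi(x_{1:n})}\leq
  \log\frac{\mu(x_{1:n})}{\rho^i(x_{1:n})}+i\log2
  +\log\frac{\sigma(x_{1:n})}{\xi(x_{1:n})} .
\end{equation}

\emph{In mean.} Take expectations in \eqref{eq:chain}. The chain rule,
\eqref{eq:smooth}, Jensen's inequality and \eqref{eq:poly} give
$$
  \sum_{t\leq n}\E_\mu\DKL(\mu_t\|\xi_t)\leq
  4im\sum_{t\leq n}\E_\mu d_t+\frac{8mn}i+i\log2+\log(32n^4).
$$
Divide by $n$, let $n\to\infty$, and then let $i\to\infty$.

\emph{Almost surely.} Let $\tau$ be $\xi$ or one of the $\rho^i$, and
put $Z_t=\log(\mu_t(x_t)/\tau_t(x_t))$. Its conditional mean under
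$\mu$ is $\DKL(\mu_t\|\tau_t)$. We have $\E_\mu e^{-Z_t}\leq1$. By
\eqref{eq:poly}, or by $\rho^i_t\geq1/(im)$, we also have
$\E_\mu e^{Z_t}=O(t^4)$. Hence $\mu(|Z_t|>z)\leq Ct^4e^{-z}$ for a
constant $C$. It follows that $\E_\mu Z_t^2=O(\log^2(t+1))$, so
$\sum_t\E_\mu Z_t^2/t^2<\infty$. The strong law of large numbers for
martingale differences now shows that, almost surely,
\begin{equation}\label{eq:slln}
  \frac1n\Big(\log\frac{\mu(x_{1:n})}{\tau(x_{1:n})}
  -\sum_{t\leq n}\DKL(\mu_t\|\tau_t)\Big)\to0 .
\end{equation}
By \eqref{eq:poly}, Markov's inequality and the Borel-Cantelli lemma,
almost surely $\sigma(x_{1:n})\leq n^6\xi(x_{1:n})$ for all large $n$.
Combine this with \eqref{eq:chain}, with \eqref{eq:slln} for $\xi$ and
for $\rho^i$, and with \eqref{eq:smooth}. If
$\frac1n\sum_{t\leq n}d_t\to0$ almost surely, we obtain
$$
  \limsup_{n\to\infty}\frac1n\sum_{t\leq n}\DKL(\mu_t\|\xi_t)\leq\frac{8m}i
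$$
almost surely for every $i$. The limit is therefore zero.
\end{proof}

\section{Conclusions}\label{five}

An agent that values contracts by a positive linear functional can
weakly merge with every member of a class whenever any predictor can.
Requiring the functional to be countably additive costs nothing on
$F_\sigma$ classes, but it can make learning impossible on a
$G_\delta$ class. Among the criteria without time averaging, Bayesian
prediction is universal exactly for almost sure convergence in a
bounded divergence. With time averaging, discrete priors are enough
for KL and for all bounded divergences.

Our priors depend on a successful predictor and come from a fixed
point, so the results are existence statements and not algorithms. We
have not determined whether the countably additive prior in Theorem
\ref{thm:merge} can always be made discrete, and we have not treated
time averages of unbounded divergences other than KL.

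\end{document}
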